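# Model averaging for high-dimensional quantile regression with nonignorable nonresponse: the response link determines the attainable dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for quantile model averaging under nonignorable nonresponse begin by estimating the response mechanism consistently. We determine what can be achieved when this is impossible. The mechanism has $p$ unrestricted coefficients, one for each cell of a discrete covariate, and $p$ may exceed the sample size $n$. For every analytic response link, the answer is governed by an order $d$ that we compute. The logistic link has $d=2$. Its minimax rate for averaging a moderate number $S$ of candidates is $(S/n)(1+p/n)$, so consistency is possible up to $p=o(n^2)$. If the inverse response probability is a polynomial of degree $q\ge2$ in an exponential, then $d=2q$, and under a nondegeneracy condition the rate is $(S/n)(1+p/n)^{2q-1}$. For every other link, including probit and complementary log-log, consistency is possible exactly when $p\le n^{1+o(1)}$, even if one candidate is correct. When all candidates may be wrong, $p\le n^{1+o(1)}$ is the exact condition for asymptotic optimality under every link.

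## 1 Introduction

Quantile regression (Koenker 2005) is often applied with more covariate patterns than observations. A few dozen categorical variables already produce more cells than a survey has units. A common response is to fit several small models and combine them.

For complete data, the theory of such combinations is well developed. Hansen (2007) proved asymptotic optimality for least squares. Lu and Su (2015) and Wang et al. (2023) treated quantile regression. Tsybakov (2003) and Peng (2026) gave minimax rates for convex combinations.

When responses are missing not at random (MNAR), the response mechanism must also be dealt with. Kim and Yu (2011), Shao and Wang (2016) and Shetty et al. (2021) studied logistic mechanisms with a nonparametric covariate effect. Xiong, Deng and Wang (2025) brought quantile model averaging to the MNAR setting. They proved asymptotic optimality and concentration of the weights on a correct candidate. Their proofs require a consistently estimated logistic mechanism with at most order $n^{1/2}$ coefficients. They examined a complementary log-log mechanism by simulation, and named other types of mechanism as a direction for research.

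This paper asks how large the mechanism can be before model averaging becomes impossible, and whether its type matters. We give the answer for all analytic links with a discrete covariate. Suppose that some combination of the $S$ candidates is correct, and that the coefficient of the outcome in the mechanism is known. The results are as follows.

| Mechanism | Order $d$ | Minimax excess risk, for moderate $S$ | Consistency for fixed $S$ |
|---|---|---|---|
| Ignorable | $1$ | $S/n$ | for all $p$ |
| Logistic | $2$ | $(S/n)(1+p/n)$ | iff $p=o(n^2)$ |
| Polynomial of degree $q\ge2$, under (A3) | $2q$ | $(S/n)(1+p/n)^{2q-1}$ | iff $p=o(n^{2q/(2q-1)})$ |
| Any other analytic link | $\infty$ | not determined | iff $p\le n^{1+o(1)}$ |

In particular, the logistic link is the only one that allows consistency under MNAR when $p$ is of order $n^{4/3}$ or larger. We also show that the asymptotic optimality sought by Xiong et al. is attainable, for any link, exactly when $p\le n^{1+o(1)}$.

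The closest earlier work assumes ignorable missingness. Robins and Ritov (1997) showed that unrestricted nuisance functions can preclude uniform consistency. Celentano and Wainwright (2023) studied propensity models too large to estimate. Zeng et al. (2024) studied treatment effects with many cells, and obtained the rate $1/n+p/n^2$ under effect homogeneity.

Our classification is analogous to the theorem of Chamberlain (2010), which singles out the logit in two-period binary panels. Davezies et al. (2023) extended identification in such panels to odds that are sums of exponentials. Those results concern complete binary outcomes and a fixed number of observations per stratum.

Several of our tools are borrowed. Matching within sparse strata goes back to Mantel and Haenszel (1959) and Breslow (1981), and eliminating stratum effects by moment restrictions is treated generally by Bonhomme (2012). Higher-order unbiased statistics appear in Robins et al. (2008) and Kong and Valiant (2018). Lower bounds by moment matching appear in Lepski et al. (1999) and Wu and Yang (2016). The new step is to compute the algebraic degree of the quantile constraint for every link and to show that it determines the rate.

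Section 2 describes the model and defines the order. Section 3 constructs the weights. Section 4 states the results, and Section 5 discusses implementation. The proofs are in the Appendix.

## 2 Model and MNAR mechanism

### 2.1 Model specification

Let $(x_i,y_i,r_i)$, $i=1,\dots,n$, be i.i.d. copies of $(x,y,r)$, where $r$ is the response indicator. We observe $x$ and $O=(r,ry)$. The covariate takes values in the cells $\{1,\dots,p\}$, and $s_j=p\Pr(x=j)$. In cell $j$ the outcome has distribution function $F(\cdot|j)$, density $f(\cdot|j)$ and $\tau$-quantile $\mu(j)$, for a fixed $\tau\in(0,1)$. The mechanism is
$$
\Pr(r=1|x,y)=\frac1{H\{\varphi(x)+\gamma y\}},\tag{2.1}
$$
where $\varphi(1),\dots,\varphi(p)$ are unknown.

When $x$ is coded by indicators, $\mu$ and $\varphi$ are linear with $p$ coefficients. The choice $H(u)=1+e^u$ then gives models (2.1) and (2.2) of Xiong et al. (2025).

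We take $H$ and $\gamma$ as known. With unrestricted $\mu$ and $\varphi$, the coefficient $\gamma$ must come from outside information or be treated as a sensitivity parameter (Scharfstein et al. 1999). Knowing it strengthens our lower bounds, and Section 5 allows it to be estimated. The conditions are:

- **(A1)** $H$ is real analytic and strictly increasing on $\mathbb R$, with $H(-\infty)=1$ and $H(\infty)=\infty$.
- **(A2)** The outcome lies in $[-1,1]$. For all $j$, we have $B^{-1}\le f(\cdot|j)\le B$ on $[-1,1]$, $|\varphi(j)|\le B$ and $B^{-1}\le s_j\le B$. Here $B>1/\min(\tau,1-\tau)$ is fixed.

Condition (A1) covers the usual links. Condition (A2) imposes neither smoothness nor sparsity, and the $s_j$ need not be known.

The candidates are functions $\mu_1,\dots,\mu_S$ from the cells to $[-1,1]$. They are fixed, for example by fitting them to a separate sample. Let $\mathcal K$ be their convex hull, whose elements are the averages $\mu_w=\sum_mw_m\mu_m$.

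With $\rho_\tau(e)=e\{\tau-I(e\le0)\}$, define the final prediction risk $\mathrm{FPR}(u)=E\rho_\tau\{y-u(x)\}$. Its excess is
$$
\mathrm{EFPR}(u)=\mathrm{FPR}(u)-\mathrm{FPR}(\mu)=\frac1p\sum_js_j\int_{\mu(j)}^{u(j)}\{F(v|j)-\tau\}\,dv .
$$
Write $\|u\|^2=p^{-1}\sum_ju(j)^2$. For $u$ with values in $[-1,1]$,
$$
\frac{\|u-\mu\|^2}{2B^2}\le\mathrm{EFPR}(u)\le\frac{B^2\|u-\mu\|^2}2.\tag{2.2}
$$
The oracle value is $\xi=\min_{u\in\mathcal K}\mathrm{EFPR}(u)$. Constants $c$ and $C$ never depend on $n$, $p$, $S$, the candidates or the unknown law.

### 2.2 The order of a mechanism

Call the link *polynomial* if $H(u)=\Lambda(e^{\lambda u})$ for a polynomial $\Lambda$ and some $\lambda>0$. We take $\lambda$ as large as possible, so that the exponents occurring in $\Lambda$ have greatest common divisor one. Put $q=\deg\Lambda$. The *order* of (2.1) is
$$
d=\begin{cases}1,&\gamma=0,\\ 2q,&\gamma\ne0\text{ and the link is polynomial},\\ \infty,&\text{otherwise.}\end{cases}
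$$

Thus $d=2$ only for the logistic link, up to an affine change of its argument.

A polynomial link is entire, grows exponentially at $+\infty$, and approaches one at an exponential rate at $-\infty$. The probit, Cauchy, log-log and complementary log-log links each fail one of the last two properties, so they have $d=\infty$. The skewed logit $H(u)=(1+e^u)^a$ has $d=2a$ for integer $a$ and $d=\infty$ otherwise.

The relevant scale is
$$
\sigma_k^2=n^{-1}(1+p/n)^{k-1}.
$$
For $p\ge n$, its reciprocal is of the order of the expected number of $k$-tuples of observations that share a cell. Such tuples estimate polynomials of degree $k$ in the observed law of the cell. We will show that $d$ is the smallest degree of a nontrivial polynomial that vanishes on all observed laws with a given quantile.

## 3 Model averaging for the conditional quantile function

For bounded $h$, write $P_j(h)=s_jE\{h(O)|x=j\}$. An *estimating polynomial of order $k$* is a finite sum
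$$
R(P,v)=\sum_t\prod_{l=1}^{k_t}P\{h_{t,l}(\cdot,v)\},\qquad1\le k_t\le k,
$$
with bounded measurable functions $h_{t,l}$.

Split the sample into folds $I_1,\dots,I_k$ of size $N=\lfloor n/k\rfloor$. Each fold gives an unbiased estimator
$$
\hat P_{l,j}(h)=\frac pN\sum_{i\in I_l}I(x_i=j)h(O_i)
$$
of $P_j(h)$. The averaging estimator $\hat\mu=\mu_{\hat w}$ minimizes, over $u\in\mathcal K$, the criterion
$$
\widehat{\mathrm{QL}}(u)=\frac1p\sum_j\int_0^{u(j)}\sum_t\prod_{l=1}^{k_t}\hat P_{l,j}\{h_{t,l}(\cdot,v)\}\,dv.\tag{3.1}
$$

For finite $d$ there is an estimating polynomial of order $d$ that factors as
$$
R(P_j,v)=W_j(v)\,s_j\{F(v|j)-\tau\}.\tag{3.2}
$$
To construct it, put $\psi_v=I(y\le v)-\tau$.

**Ignorable mechanism.** Take $R=P(r\psi_v)$. Then $W_j=1/H\{\varphi(j)\}$.

**Logistic link.** For $H(u)=1+e^u$ we have $P_j(1-r)=e^{\varphi(j)}P_j(re^{\gamma y})$. Hence
$$
R=P(re^{\gamma y})P(r\psi_v)+P(1-r)P(re^{\gamma y}\psi_v)\tag{3.3}
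$$
satisfies (3.2) with $W_j=P_j(re^{\gamma y})$.

**Polynomial link.** Consider the two polynomials in $z$
$$
U_j(z)=P_j\{r\Lambda(ze^{\lambda\gamma y})-1\},\qquad V_{j,v}(z)=P_j\{r\Lambda(ze^{\lambda\gamma y})I(y\le v)-\tau\}.
$$
Let $R$ be their Sylvester resultant, with both regarded as having degree $q$. This is a $2q\times2q$ determinant whose entries are linear in $P_j$, so it has order $2q$.

It equals $a_j^q\prod_{i=1}^qV_{j,v}(z_i)$, where $a_j>0$ is the leading coefficient of $U_j$ and $z_1,\dots,z_q$ are its roots. By (2.1), one root is $z_1=e^{\lambda\varphi(j)}$, and $V_{j,v}(z_1)=s_j\{F(v|j)-\tau\}$. So (3.2) holds with
$$
W_j(v)=a_j^q\prod_{i=2}^qV_{j,v}(z_i).\tag{3.4}
$$
For the logistic link this recovers (3.3).

## 4 Asymptotic behavior

Let $J_j$ be the smallest interval containing $\mu(j),\mu_1(j),\dots,\mu_S(j)$. All our upper bounds come from one inequality.

**Lemma 1.** *Assume (A1) and (A2). Let $R$ have order $k\le n$. Suppose that, for some $\theta\in[0,1)$ and $\beta\ge0$,*
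$$
\big|R(P_j,v)-s_j\{F(v|j)-\tau\}\big|\le\theta s_j|F(v|j)-\tau|+\beta\qquad\text{for all }j\text{ and }v\in J_j .\tag{4.1}
$$
*Then for $\alpha,\eta\in(0,1)$, with probability at least $1-\alpha$,*
$$
\mathrm{EFPR}(\hat\mu)\le\Big(\frac{1+\theta}{1-\theta}+\eta\Big)\xi+C_1\beta^2+\frac{C_2S\sigma_k^2}{\alpha^2}.
$$
*Here $C_1$ depends only on $(B,\theta,\eta)$, and $C_2$ depends also on $R$.*

For $d\le2$, condition (A2) keeps $W_j$ bounded away from zero. For $2<d<\infty$, the extra roots in (3.4) can make it vanish, and we require:

- **(A3)** For a known sign $\varsigma$ and a constant $\kappa>0$, we have $\varsigma W_j(v)\ge\kappa$ for all $j$ and $v\in J_j$.

This condition is needed only for the upper bound, and only when $2<d<\infty$.

**Theorem 1 (Minimax rate).** *Assume (A1), and let $2\le S\le p$.*

*(i) Suppose that $d<\infty$, $n\ge d$ and (A2) holds. If $d>2$, suppose also that (A3) holds and multiply $R$ by $\varsigma$. Then the estimator based on (3.2) satisfies, with probability at least $1-\alpha$,*
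$$
\mathrm{EFPR}(\hat\mu)\le C\big(\xi+S\sigma_d^2/\alpha^2\big).
$$

*(ii) For every positive integer $k\le d$ there is $c>0$ with the following property. For all $n$, $p$ and $S$, there are candidates such that every estimator $\tilde\mu$ satisfies*
$$
\Pr\big\{\mathrm{EFPR}(\tilde\mu)\ge c\min(1,\sigma_k,S\sigma_k^2)\big\}\ge1/7
$$
*under some law that obeys (A2) and has $\xi=0$. If $2<d<\infty$, the law can be chosen to obey (A3), for a suitable pair $(\varsigma,\kappa)$ that does not depend on $n$, $p$ or $S$.*

For finite $d$ and $S\sigma_d\le1$, the two parts match, and the minimax rate is $S\sigma_d^2$. Part (ii) covers all estimators, including those that are not averages of the candidates. For $d=\infty$ it holds for every $k$.

**Corollary 1 (Attainable dimension).** *Let $S\ge2$ be fixed. Consider all laws and candidates that satisfy (A2) and $\xi=0$. If $2<d<\infty$, impose also (A3) with the pair of Theorem 1(ii). Uniformly consistent estimation of $\mu$ in EFPR is possible*

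- *for every $p$, if $d=1$;*
- *if and only if $p=o(n^{d/(d-1)})$, if $2\le d<\infty$;*
- *if and only if $\limsup\log p/\log n\le1$, if $d=\infty$.*

**Remark 1.** The obstruction also rules out concentration of the weights. Suppose that $d=\infty$ and $p\ge n^{1+\varepsilon}$ for some $\varepsilon>0$, or that $2\le d<\infty$ and $p/n^{d/(d-1)}\to\infty$. The proof gives a fixed $\delta>0$ for which no test asymptotically separates $\mu\equiv0$ from $\mu\equiv\delta$. With these two constants as candidates, no weights can concentrate uniformly on the correct one.

We next allow all candidates to be wrong, and ask for leading constant one.

**Theorem 2 (Asymptotic optimality).** *Assume (A1) and (A2).*

*(i) For any link, if $S\sigma_k^2\to0$ for every fixed $k$, there are weights such that*
$$
\frac{\mathrm{FPR}(\mu_{\hat w})}{\inf_w\mathrm{FPR}(\mu_w)}\to1\tag{4.2}
$$
*in probability, uniformly over laws and candidates.*

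*(ii) For the logistic link, if $S\sigma_k^2=o(\xi_n)$ for every fixed $k$, there are weights such that $\mathrm{EFPR}(\mu_{\hat w})/\xi\to1$ in probability, uniformly over laws and candidates with $\xi\ge\xi_n$.*

*(iii) If $\limsup\log p/\log n>1$, no weights satisfy (4.2) uniformly. This holds for every link and every $\gamma$, even with two constant candidates.*

For $p\le n^{1+o(1)}$, part (i) applies whenever $S\le n^{1-\varepsilon}$. Part (ii) applies whenever $\xi\ge Sn^{-1+\varepsilon}$. Neither part needs a consistent estimator of $\varphi$. Part (iii) shows that the factor multiplying $\xi$ in Theorem 1(i) cannot in general be one.

## 5 Implementation

For the logistic link, give each respondent $i\in I_1$ the weight
$$
\omega_i=\sum_{i'\in I_2:\,x_{i'}=x_i}\big\{r_{i'}e^{\gamma y_{i'}}+(1-r_{i'})e^{\gamma y_i}\big\}.
$$
Assign the factors containing $\psi_v$ in (3.3) to the first fold. Minimizing (3.1) is then the same as minimizing
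$$
\sum_{i\in I_1}r_i\,\omega_i\,\rho_\tau\{y_i-\mu_w(x_i)\},
$$
which is a linear program in $w$. It is a within-cell version of the imputed loss of Xiong et al. (2025), with the random denominator cleared. For higher orders the criterion need not be convex.

Now suppose that $d\ge2$ is finite and $|\gamma|\le B$, and that $\gamma$ is replaced by an estimate $\hat\gamma\in[-B,B]$ from separate observations. This changes $R$ by at most $C|\hat\gamma-\gamma|$. By Lemma 1, the bound in Theorem 1(i) increases by at most $C(\hat\gamma-\gamma)^2$.

For the logistic link, an instrument makes this term harmless. Let $Z$ be an observed binary variable that does not enter (2.1), and include it in $O$. Define
$$
M(t)=\frac1p\sum_j\Big[P_j(Zre^{ty})P_j\{(1-Z)(1-r)\}-P_j\{(1-Z)re^{ty}\}P_j\{Z(1-r)\}\Big].
$$
Then $M(\gamma)=0$. Assume the relevance condition $|M(t)|\ge|t-\gamma|/B$ on $[-B,B]$.

By the decomposition in Section A.1, the two-fold estimator $\hat M(t)$ and its derivative have variance $O(\sigma_2^2)$. Hence $\sup_t|\hat M(t)-M(t)|=O_p(\sigma_2)$. The minimizer of $|\hat M|$ therefore has error $O_p(\sigma_2)$, and the upper bound keeps its order.

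## Conclusion

Under nonignorable nonresponse, the link determines how many nuisance coefficients model averaging can tolerate. The logistic link tolerates $o(n^2)$. Other polynomial links tolerate fewer, and all remaining analytic links tolerate only $n^{1+o(1)}$.

The results concern discrete covariates, bounded outcomes and fixed candidates. We have not determined the exact rate for $d=\infty$ below the threshold, the rate for $S\sigma_d>1$, or what happens for $2<d<\infty$ when (A3) fails. Continuous covariates with a smooth $\varphi$ also remain open.

## Appendix. Proofs

### A.1 Proof of Lemma 1

We use the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12). If the $\epsilon_i$ are independent random signs, the $\Phi_i$ are 1-Lipschitz with $\Phi_i(0)=0$, and $\mathcal T\subset\mathbb R^N$ is bounded, then
$$
E\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_i\Phi_i(t_i)\Big|\le2E\sup_{t\in\mathcal T}\Big|\sum_i\epsilon_it_i\Big|.
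$$

Let $u^*$ minimize EFPR over $\mathcal K$. Since the folds are independent,
$$
\mathrm{QL}(u):=E\,\widehat{\mathrm{QL}}(u)=\frac1p\sum_j\int_0^{u(j)}R(P_j,v)\,dv .
$$
Put $\mathbb G(u)=(\widehat{\mathrm{QL}}-\mathrm{QL})(u)-(\widehat{\mathrm{QL}}-\mathrm{QL})(u^*)$.

**Step 1.** We show that, for all $t>0$,
$$
E\sup_{u\in\mathcal K,\ \|u-u^*\|\le t}|\mathbb G(u)|\le C_R\sqrt S\,\sigma_kt.\tag{A.1}
$$
It suffices to treat one product in $R$. Write
$$
\prod_l\hat P_{l,j}(h_l)-\prod_lP_j(h_l)=\sum_lA_l(j,v)\,(\hat P_{l,j}-P_j)(h_l),\qquad A_l=\prod_{m<l}P_j(h_m)\prod_{m>l}\hat P_{m,j}(h_m).
$$
We have $|A_l(j,v)|\le C\bar A(j)$, where $\bar A(j)=\prod_{m>l}\hat P_{m,j}(1)$. Since $E\hat P_{m,j}(1)^2\le s_j^2+s_jp/N$, it follows that $E\bar A(j)^2\le C(1+p/N)^{k-1}$.

Condition on all folds other than $I_l$. The $l$th contribution to $\mathbb G(u)$ is then the centered version of
$$
\frac1N\sum_{i\in I_l}\int_{u^*(x_i)}^{u(x_i)}A_l(x_i,v)\,h_l(O_i,v)\,dv .
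$$
Each summand is $C\bar A(x_i)$-Lipschitz in $u(x_i)$ and vanishes at $u^*(x_i)$.

Let $\{b_m\}$ be a $\|\cdot\|$-orthonormal basis of the span of the candidates. It has at most $S$ elements, and $Eb_m(x)^2\le B$. By symmetrization, contraction and the Cauchy–Schwarz inequality, the expected supremum is at most
$$
CE\sup_u\Big|\frac1N\sum_i\epsilon_i\bar A(x_i)(u-u^*)(x_i)\Big|\le Ct\Big\{\frac1N\sum_mE\,\bar A(x)^2b_m(x)^2\Big\}^{1/2}\le C\sqrt S\,\sigma_kt .
$$
This proves (A.1).

**Step 2.** Fix $\varepsilon>0$. Put $t_0=8C_R\sqrt S\sigma_k/(\varepsilon\alpha)$ and $t_i=2^it_0$. By (A.1) and Markov's inequality, the supremum at radius $t_i$ exceeds $\varepsilon t_i^2/4$ with probability at most $\alpha2^{-i-1}$. Summing over $i\ge0$, we have with probability at least $1-\alpha$ that
$$
|\mathbb G(u)|\le\varepsilon\|u-u^*\|^2+\varepsilon t_0^2/4\qquad\text{for all }u\in\mathcal K.
$$

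**Step 3.** The function $F(v|j)-\tau$ has the sign of $v-\mu(j)$. Hence (4.1) gives
$$
\mathrm{QL}(u)-\mathrm{QL}(u^*)\ge(1-\theta)\mathrm{EFPR}(u)-(1+\theta)\xi-\beta\|u-u^*\|.
$$
By (2.2), $\|u-u^*\|^2\le8B^2\,\mathrm{EFPR}(u)$ on $\mathcal K$. Also $\beta\|u-u^*\|\le\varepsilon\|u-u^*\|^2+\beta^2/(4\varepsilon)$. Since $\widehat{\mathrm{QL}}(\hat\mu)\le\widehat{\mathrm{QL}}(u^*)$, we obtain
$$
(1-\theta-16\varepsilon B^2)\,\mathrm{EFPR}(\hat\mu)\le(1+\theta)\xi+\frac{\beta^2}{4\varepsilon}+\frac{\varepsilon t_0^2}4 .
$$
Choosing $\varepsilon$ small in terms of $(B,\theta,\eta)$ completes the proof. ∎

### A.2 The degree of the quantile constraint

In all lower bounds we take $s_j=1$. We describe a cell by the subdensity $g=f/H(\varphi+\gamma\,\cdot)$ of its respondents. The density of $O$ is $g(y)$ on $\{r=1\}$ and $1-\int g$ at $r=0$. It is therefore affine in $g$.

For a bounded function $b$ on $[-1,1]$, let $b^-$ and $b^+$ be its parts on $[-1,0]$ and $(0,1]$. Define the real analytic function
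$$
Tb(\varphi)=\int H(\varphi+\gamma y)\,b(y)\,dy .
$$
Let $f_0$ equal $\tau$ on $[-1,0]$ and $1-\tau$ on $(0,1]$, and put $g_0(y)=f_0(y)/H(\gamma y)$.

We work in a space $\mathcal V=\mathcal V^-\oplus\mathcal V^+$. Here $\mathcal V^\pm$ is a finite-dimensional space of bounded functions on the corresponding half-interval, and it contains $g_0^\pm$.

Let $\mathcal U_0$ be a small neighborhood of $g_0$ in $\mathcal V$. For $g\in\mathcal U_0$, the equation $Tg(\varphi)=1$ has a unique root $\varphi(g)$, which is continuous in $g$. The density $f=gH\{\varphi(g)+\gamma\,\cdot\}$ then defines a cell that satisfies (A2). On $\mathcal U_0$, the density of $O$ is bounded away from zero and infinity.

Let $\mathcal Z_\delta$ be the set of $g\in\mathcal U_0$ whose cell has $\tau$-quantile $\delta$. Then $\mathcal Z_0=\mathcal U_0\cap\bigcup_\varphi L_\varphi$, where
$$
L_\varphi=\{g\in\mathcal V:\ Tg^-(\varphi)=\tau,\ \ Tg^+(\varphi)=1-\tau\}.
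$$

**Lemma 2.** *Let $k\le d$ be a positive integer. The space $\mathcal V$ can be chosen so that the following holds for every open $\mathcal U\subset\mathcal U_0$ that meets $L_0$. No nonzero polynomial on $\mathcal V$ of degree less than $k$ vanishes on $\mathcal Z_0\cap\mathcal U$.*

*Proof.* If $\gamma=0$, then $k=1$ and there is nothing to prove. Assume that $\gamma\ne0$.

Suppose that a polynomial $Q$ vanishes on $\mathcal Z_0\cap\mathcal U$. Rescaling the two halves of a point of $L_0\cap\mathcal U$ shows that $L_\varphi$ meets $\mathcal U$ for all $\varphi$ in an open interval $I$. Each $L_\varphi$ is an affine space, so
$$
Q=0\ \text{ on all of }L_\varphi,\qquad\varphi\in I.\tag{A.2}
$$
Let $\mathcal F^\pm=\{Tb^\pm:b\text{ bounded}\}$. There are two cases.

**Case 1: $\mathcal F^+$ is infinite-dimensional.** Let $\mathcal V^-$ be the span of $g_0^-$. Choose $\mathcal V^+$ with $\dim T\mathcal V^+\ge k+1$.

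By analyticity, restriction to $I$ preserves this dimension. So there are $k+1$ points of $I$ at which the values of $Tg^+$ can be prescribed freely. Prescribe values alternately above and below $1-\tau$. This gives a nonempty open set of $g^+\in\mathcal V^+$ for which $Tg^+=1-\tau$ has $k$ distinct roots $\varphi_1,\dots,\varphi_k$ in $I$.

For such $g^+$, (A.2) shows that $t\mapsto Q(tg_0^-+g^+)$ vanishes at the points $\tau/Tg_0^-(\varphi_i)$. These are distinct, because $Tg_0^-$ is strictly increasing. If $\deg Q<k$, this polynomial in $t$ is zero. As this holds for an open set of $g^+$, we get $Q=0$.

**Case 2: $\mathcal F^+$ is finite-dimensional.** Then $\mathcal F^+$ is closed under pointwise limits. It therefore contains $H(\cdot+\gamma y)$ for $0<y<1$, together with all derivatives in $y$. Hence $H$ solves a linear differential equation with constant coefficients. It is thus a finite sum $\sum_ip_i(u)e^{\lambda_iu}$, with polynomials $p_i$ and distinct complex $\lambda_i$.

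Let $\mathcal F$ be the finite-dimensional span of the translates of $H$. It contains the constants, because $H(\cdot+t)\to1$ as $t\to-\infty$. Clearly $\mathcal F^\pm\subset\mathcal F$. A linear functional on $\mathcal F$ that annihilates $\mathcal F^+$ or $\mathcal F^-$ annihilates an interval of translates, and hence all translates by analyticity. So $\mathcal F^\pm=\mathcal F$.

Choose $\mathcal V^\pm$ so that $T:\mathcal V^\pm\to\mathcal F$ is bijective. Use the affine coordinates
$$
e^-=Tg^--\tau,\qquad e^+=Tg^+-(1-\tau),\qquad(e^-,e^+)\in\mathcal F\times\mathcal F .
$$
In these coordinates, $L_\varphi=\{e^-(\varphi)=e^+(\varphi)=0\}$. This set is invariant under separate rescaling of $e^-$ and $e^+$. Hence every bihomogeneous component of $Q$ satisfies (A.2). It suffices to show that a nonzero component, again called $Q$, of bidegree $(a,b)$ has $a+b\ge d$.

The function $\varphi\mapsto Q\{e^--e^-(\varphi),\,e^+-e^+(\varphi)\}$ is entire and vanishes on $I$. It follows that $Q(e^-,e^+)=0$ whenever $e^-$ and $e^+$, now allowed complex coefficients, have a common complex zero.

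For $e^+$ in a dense open set, $Q(\cdot,e^+)$ is a nonzero polynomial of degree $a$. It vanishes on the hyperplane $\{e^-:e^-(\varphi)=0\}$ for every zero $\varphi$ of $e^+$. Since $1\in\mathcal F$, the hyperplanes for $\varphi$ and $\varphi'$ coincide only if the two evaluation functionals are equal. That happens only if $\varphi-\varphi'$ is zero or a complex period of $H$. Therefore
$$
a\ \ge\ \text{the number of zeros of }e^+\text{, counted modulo the periods of }H.\tag{A.3}
$$

*Suppose that $H$ has a nonzero period $\omega$.* Then each $p_i$ is constant, and each $\lambda_i$ is an integer multiple of $\lambda=2\pi\sqrt{-1}/\omega$. Because $H$ is real, its exponents are closed under conjugation, so $\lambda$ is real or purely imaginary. Monotonicity excludes the second possibility. The condition $H(-\infty)=1$ then shows that the link is polynomial.

With $\lambda$ normalized as in Section 2.2, the periods are the multiples of $2\pi\sqrt{-1}/\lambda$. The space $\mathcal F$ consists of the polynomials in $z=e^{\lambda\varphi}$ whose exponents occur in $\Lambda$. Those with $q$ distinct nonzero roots are dense, as one sees by perturbing the leading and constant coefficients. Thus (A.3) gives $a\ge q$. By symmetry $b\ge q$, so $a+b\ge2q=d$.

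*Suppose that $H$ has no nonzero period.* Every element of $\mathcal F$ has a finite limit at $-\infty$. The nonconstant elements with a nonzero limit are dense. Each of them has infinitely many zeros. Otherwise Hadamard's factorization theorem would make it a polynomial times an exponential, and the nonzero finite limit would make it constant. This contradicts (A.3), so no nonzero $Q$ exists. ∎

### A.3 Matching priors

For a prior $\Pi$ on $\mathcal U_0$, consider $l$ observations from one cell whose subdensity $g$ is drawn from $\Pi$. Let $m_l(\Pi)$ be their joint density.

**Lemma 3.** *Let $k$, $\mathcal V$ and $\mathcal U$ be as in Lemma 2. There are $\delta_0>0$ and finitely supported priors $\Pi_\delta$ on $\mathcal Z_\delta\cap\mathcal U$, for $0\le\delta\le\delta_0$, such that*

- *$m_l(\Pi_\delta)=m_l(\Pi_0)$ for $l<k$;*
- *the squared Hellinger distance between $m_l(\Pi_\delta)$ and $m_l(\Pi_0)$ is at most $\delta^2C^l$ for all $l$.*

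*Proof.* Let $\nu(g)\in\mathbb R^D$ list all monomials of degree less than $k$ in the coordinates of $g$. By Lemma 2, there are $g_1,\dots,g_D\in\mathcal Z_0\cap\mathcal U$ such that the vectors $\nu(g_i)$ form a basis.

Let $f_i$ be the outcome density belonging to $g_i$. Put
$$
g_i^\delta=t_-g_i^-+t_+g_i^+,\qquad t_+=\frac{1-\tau}{\int_\delta^1f_i},\qquad t_-=1-\frac{t_+}\tau\int_0^\delta f_i .
$$
The function $t_-f_i^-+t_+f_i^+$ integrates to one and has $\tau$-quantile $\delta$. Hence $\varphi(g_i^\delta)=\varphi(g_i)$, and $g_i^\delta\in\mathcal Z_\delta\cap\mathcal U$ for small $\delta$. Also $g_i^\delta-g_i=O(\delta)$.

The linear system
$$
\sum_i\pi_i(\delta)\,\nu(g_i^\delta)=D^{-1}\sum_i\nu(g_i)
$$
therefore has a solution $\pi_i(\delta)=D^{-1}+O(\delta)$. It is positive for small $\delta$. The constant monomial shows that it sums to one. Let $\Pi_\delta$ put mass $\pi_i(\delta)$ on $g_i^\delta$.

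The density of $l$ observations is a polynomial of degree at most $l$ in $g$, which gives the first assertion. For every $l$, we have $|m_l(\Pi_\delta)-m_l(\Pi_0)|\le\delta C^l$ and $m_l(\Pi_0)\ge C^{-l}$. Integrating the squared difference divided by $m_l(\Pi_0)$ gives the second. ∎

### A.4 Proof of Theorem 1

**Part (i).** In each case, $W_j(v)$ lies in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$, after multiplication by $\varsigma$ if $d>2$. Multiplying $R$ by $2/(\kappa_1+\kappa_2)$ does not change the estimator. It yields (4.1) with $\beta=0$ and $\theta=(\kappa_2-\kappa_1)/(\kappa_2+\kappa_1)$. Now apply Lemma 1.

**Part (ii).**

*Choice of $\mathcal U$.* Take $\mathcal V$ from Lemma 2. Unless $2<d<\infty$, take $\mathcal U=\mathcal U_0$.

If $2<d<\infty$, use the coordinates of Case 2, viewed as polynomials in $z$. On $L_0$ we have $z_1=1$, $V_{j,0}=e^-$ and $U_j=e^-+e^+$. Thus $W_j(0)$ is the resultant of $U_j/(z-1)$ and $V_{j,0}$, and it is a polynomial function on $L_0$.

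This function is not identically zero. To see this, take $U_j=z^q-1$ and $V_{j,0}=\sum_ic_i(z^i-1)$, where $i$ runs over the exponents of $\Lambda$. These exponents have greatest common divisor one. So for generic $c_i$, the polynomial $V_{j,0}$ vanishes at no $q$th root of unity other than $1$.

Hence $W_j(0)\ne0$ at some point of $L_0\cap\mathcal U_0$. By continuity, there are a neighborhood $\mathcal U$ of this point, a sign $\varsigma$ and constants $\kappa,v_0>0$ such that $\varsigma W_j(v)\ge\kappa$ for $g\in\mathcal U$ and $|v|\le v_0$.

*Candidates.* Write $\sigma=\sigma_k$. Let $G$ be the largest power of two with $G\le S/2$ and $G\le\max(1,1/\sigma)$. For a small constant $c_0$, put
$$
\delta^2=c_0\min(1,G\sigma^2)\ge\frac{c_0}4\min(1,\sigma,S\sigma^2).
$$
Then $\sqrt G\,\delta\le\sqrt{c_0}$. Divide the cells into $G$ blocks whose sizes lie between $p/(2G)$ and $2p/G$.

Let $\chi_1,\dots,\chi_G$ be the rows of a Hadamard matrix, regarded as functions that are constant on blocks. The candidates are $\pm\sqrt G\,\delta\chi_l$, repeated as needed to make $S$ in all.

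A function that is constant on blocks and bounded by $\delta$ has Hadamard coefficients of Euclidean norm at most $\delta$. Their absolute sum is at most $\sqrt G\,\delta$, so the function belongs to $\mathcal K$.

*Prior.* Draw $\zeta$ uniformly from $\{0,1\}^G$. Given $\zeta$, draw the cells in block $b$ independently from $\Pi_{\delta\zeta_b}$. Every resulting law has $\mu=\delta\zeta_b$ on block $b$, and hence $\xi=0$. For small $c_0$ it satisfies (A2), and also (A3) where that is required.

*Indistinguishability.* Suppose first that $p\ge n$. The covariates have the same law for every $\zeta$. Given the covariates, the data from different cells are independent. Let $n_j$ be the number of observations in cell $j$.

By Lemma 3, changing one coordinate $\zeta_b$ moves the law of the data by a squared Hellinger distance of at most
$$
\frac{2p}G\,\delta^2E\{C^{n_j}I(n_j\ge k)\}\le\frac{2p}G\,\delta^2\sum_{l\ge k}\frac{(Cn/p)^l}{l!}\le C'\,\frac{\delta^2n}G\Big(\frac np\Big)^{k-1}\le C''\frac{\delta^2}{G\sigma^2}\le C''c_0 .
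$$

If $p<n$, use instead the point masses that Lemma 3 gives for $k=1$. The observations are then i.i.d. given $\zeta$. The squared distance is at most $C\delta^2n/G\le C'c_0$, since $\sigma^2\le2^{k-1}/n$.

In both cases, the total variation distance is at most $1/2$ when $c_0$ is small.

*Conclusion.* Truncating $\tilde\mu$ to $[-1,1]$ does not increase its EFPR. Estimate $\zeta_b$ by comparing the average of $\tilde\mu$ on block $b$ with $\delta/2$. Each such estimate is wrong with probability at least $1/4$. Hence at least $G/8$ of them are wrong with probability at least $1/7$.

On a block with a wrong estimate, the average of $(\tilde\mu-\mu)^2$ is at least $\delta^2/4$. So $\|\tilde\mu-\mu\|^2\ge\delta^2/64$ with probability at least $1/7$ under the prior. The same holds under some law in its support. Inequality (2.2) completes the proof. ∎

**Proof of Remark 1.** Draw all cells from $\Pi_0$, or all cells from $\Pi_{\delta_0}$. The two laws of the data agree unless some cell contains $k$ observations. That event has probability at most $n^k/p^{k-1}$. Take $k=d$ if $d$ is finite, and $k$ large otherwise. ∎

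### A.5 Proofs of Theorem 2 and Corollary 1

**Part (i).** Consider the triples $(s,\varphi,f)$ allowed by (A2), with the weak-* topology on $f$. They form a compact space.

The functionals $P(1)$ and $P(ry^m)$, $m\ge0$, are continuous on this space. They also separate its points. Indeed, they determine $s$ and $g$, and then $Tg(\varphi)=1$ determines $\varphi$ and $f$.

By the Stone–Weierstrass theorem, for every $\beta>0$ there is a polynomial $\omega(P,y)$ in $y$ and finitely many of these functionals such that
$$
|\omega(P,y)-H(\varphi+\gamma y)|\le\beta/B\quad\text{uniformly.}
$$
Then $R(P,v)=P\{r\,\omega(P,y)\psi_v\}$ is an estimating polynomial of some finite order $k$. It satisfies (4.1) with $\theta=0$.

Given $\eta$, choose $\beta$ so that $C_1\beta^2\le\eta$. Since $\xi\le2$, Lemma 1 with $\alpha=\eta$ gives
$$
\mathrm{EFPR}(\hat\mu)\le\xi+3\eta+C_2S\sigma_k^2/\eta^2
$$
with probability at least $1-\eta$. Let $\eta\to0$ slowly enough that the last term tends to zero. The bound $f\le B$ keeps $\mathrm{FPR}(\mu)$ away from zero, and (4.2) follows.

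**Part (ii).** The quantity $W_j=P_j(re^{\gamma y})$ lies in a fixed compact interval of positive numbers. For any $\theta\in(0,1)$, there is a polynomial $Q$ with $|aQ(a)-1|\le\theta$ on that interval. Multiplying (3.3) by $Q\{P(re^{\gamma y})\}$ gives (4.1) with $\beta=0$. Apply Lemma 1, and let $\theta=\eta=\alpha$ tend to zero slowly.

**Part (iii).** Pass to a subsequence, and choose $k$ so that $n^k/p^{k-1}\to0$. Let $\mathcal V$ consist of the functions $g=t_-g_0^-+t_+g_0^+$, and write $h_\pm=Tg_0^\pm$. The outcome distribution function at zero is
$$
\Psi(g)=t_-h_-\{\varphi(g)\}.
$$

We claim that $\Psi$ is not a polynomial on $\mathcal U_0$. Suppose that it were. For each $\varphi$ near zero, that polynomial would equal $t_-h_-(\varphi)$ on the whole line
$$
t_-h_-(\varphi)+t_+h_+(\varphi)=1 .
$$
Both $h_-$ and $h_+$ are strictly increasing. At an intersection of two such lines we would therefore have $t_-=0$ and $t_+h_+(\varphi)=t_+h_+(\varphi')=1$, which is impossible. So the lines are parallel, and $h_+=c\,h_-$ for some $c>0$. But then $\Psi=t_-/(t_-+c\,t_+)$, which is not a polynomial. This proves the claim.

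By linear algebra, some finitely supported signed measure on $\mathcal U_0$ annihilates all polynomials of degree less than $k$ but does not annihilate $\Psi$. Normalize its positive and negative parts. This gives two priors with equal moments of degree less than $k$ and different means of $\Psi$.

The function $\Psi-\tau$ takes both signs on $\mathcal U_0$. Mixing both priors with a suitable common point mass therefore gives priors $\Pi_\pm$ with the same matching property and
$$
\int(\Psi-\tau)\,d\Pi_\pm=\pm2a,\qquad a>0 .
$$
Draw all cells independently from $\Pi_+$, or all from $\Pi_-$. The two laws of the data are within total variation distance $n^k/p^{k-1}\to0$.

Take the constants $-1$ and $1$ as candidates, so that every average is a constant $t\in[-1,1]$. The derivative of $\mathrm{FPR}(t)$ is $p^{-1}\sum_jF(t|j)-\tau$, which is nondecreasing and $B$-Lipschitz.

Under $\Pi_+$, this derivative is at least $a$ at zero with probability tending to one. Every $t\ge0$ then has FPR at least $a^2/(2B)$ above the minimum. Under $\Pi_-$, the same is true of every $t\le0$.

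Any rule makes one of these two errors with probability at least $1/2-o(1)$ under one of the priors. Since $\mathrm{FPR}\le2$, (4.2) cannot hold uniformly. ∎

**Proof of Corollary 1.** For finite $d$, Theorem 1 shows that consistency is equivalent to $\sigma_d\to0$. This is the stated condition on $p$.

For $d=\infty$, the condition $\limsup\log p/\log n\le1$ is equivalent to $\sigma_k\to0$ for every $k$. Sufficiency follows from Theorem 2(i). Necessity follows from Theorem 1(ii). ∎
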